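\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Expected $L_2$-discrepancy for the best convex strata]{EXPECTED SQUARED $L_2$-DISCREPANCY OF ORDER $N^{-2+\Theta((\log d)/d)}$ FOR THE BEST CONVEX STRATA OF ARBITRARY VOLUMES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stratified sampling from partitions of $[0,1]^d$ into $N$ convex cells whose volumes need not be equal, for fixed $d$ and growing $N$. First, for $d\ge5$ we construct partitions with expected squared $L_2$-discrepancy at most $N^{-4d/(2d+\lceil\log_2(d+1)\rceil)}$, up to logarithmic factors. Second, for $d\ge 2$ every convex partition has expected squared $L_2$-discrepancy at least of order $N^{-4d/(2d+\kappa_d)}$, where $\kappa_d\ge 1$ and $\kappa_d\sim\log_7d$. The best exponent is therefore $2-\Theta((\log d)/d)$, whereas that of jittered sampling is $1+1/d$. The lower bound rests on a new theorem about the number of facets of a polytope with many well separated vertices.
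\end{abstract}

\maketitle

\section{Introduction}

A simple way to spread random points evenly is to cut the domain into cells and draw one point from each cell. The quality of the sample then depends only on the cells, and it is natural to ask how good it can be. We study this question for convex cells, measuring quality by discrepancy.

\textbf{$L_2$-discrepancy.} For $P=\{t_1,\dots,t_N\}\subset[0,1]^d$, the discrepancy function is
$$\Delta(P,x)=\lambda([0,x))-\frac1N\#\big(P\cap[0,x)\big),\qquad x\in[0,1]^d,$$
where $\lambda$ is Lebesgue measure. Its norm in $L_2([0,1]^d)$ is the $L_2$-discrepancy $L_2(P)$, and its supremum norm is the star discrepancy $D^*(P)$. For fixed $d$, the least value of $L_2^2(P)$ has order $N^{-2}(\log N)^{d-1}$. It is attained by deterministic \textbf{low discrepancy point sets} \cite{Roth,CS}.

In \textbf{stratified sampling} one fixes a partition $\Omega$ of the cube into $N$ cells and forms $P_\Omega$ by choosing a uniform point in each cell independently. The grid of $N=m^d$ cubes gives \textbf{jittered sampling}, for which $\E L_2^2$ has order $N^{-1-1/d}$ \cite{KiP}. Its star discrepancy is treated in \cite{PS,Doerr}. As $d$ grows, this rate approaches the rate $N^{-1}$ of simple random sampling.

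Several authors have looked for better convex cells. Kiderlen and Pausinger \cite{KP} improved the grid by replacing two cubes with two prisms, and in the plane they gained a constant factor by repeating this change. Xian and Xu \cite{XX} placed that example in a one-parameter family of convex equivolume partitions and found the best member, which gains a term of order $N^{-3}$. Unequal volumes are known to help for small $N$ \cite{PRS,KP2,CKP}, and a change of two grid cells into cells of unequal volume is considered in \cite{Xu}. None of these constructions improves the exponent $1+1/d$. Whether jittered sampling has the optimal order is asked in \cite[Section 4]{KP}, and the search for the best partition in dimension $d$ is posed as an open problem in \cite{CKP}.

In this paper we optimize over all convex partitions, with no condition on the volumes. Put
\begin{equation}\label{kk}
k_d=\lceil\log_2(d+1)\rceil,\qquad \kappa_d=\max\Big\{1,\ \log_7\frac{d}{2+\log_7d}-2\Big\}.
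\end{equation}
First, for $d\ge5$ and every $N\ge2$ we construct a convex partition with
$$\E L_2^2(P_\Omega)\le C_d\,N^{-\frac{4d}{2d+k_d}}(\log N)^{6d}.$$
Second, for $d\ge2$ we prove that every convex partition satisfies
$$\E L_2^2(P_\Omega)\ge c_d\,N^{-\frac{4d}{2d+\kappa_d}},\qquad c_d>0.$$
Thus the best exponent tends to $2$ as $d\to\infty$, and its distance from $2$ has exact order $(\log d)/d$. The exponent itself is not determined: our two estimates of this distance differ asymptotically by the factor $\log_27<2.81$.

The logarithm has a geometric origin. A good partition needs very small cells near almost every location, and it can afford only a few large cells. An isolated group of small convex cells must contain a vertex of a polytope defined by the large cells. We show that $O(n^{k_d})$ large cells can produce vertices with spacing $1/n$ throughout the cube, and that $n^{c\log d}$ cells are necessary for this purpose. The second statement comes from Theorem \ref{poly}, a metric counterpart of McMullen's upper bound theorem \cite{McM}. McMullen's theorem alone gives only a bounded power of $n$.

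Section \ref{prelim} contains the notation, the construction and the results that we quote. Section \ref{results} states the theorems and gives examples. The proofs are in Section \ref{proofs}, and Section \ref{conclusion} describes what remains open.

\section{Preliminaries on stratified sampling and nested slab partition models}\label{prelim}

Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$. Distances and diameters refer to the maximum norm $|\cdot|$. Boxes are axis-parallel, and $U=[0,1]^d$.

\subsection{Stratified sampling}
A \textbf{convex partition} $\Omega=(\Omega_1,\dots,\Omega_N)$ consists of compact convex sets with union $U$ and with nonempty, pairwise disjoint interiors. For distinct cells $K,K'$, fix a closed halfspace $H_{K,K'}\supset K$ whose interior misses $K'$. Then $K=U\cap\bigcap_{K'\ne K}H_{K,K'}$, because the interior of the right side meets no other cell. In particular, all cells are polytopes.

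Let $q_i(x)=\lambda(\Omega_i\cap[0,x))/\lambda(\Omega_i)$, and let $b(x)=\E\Delta(P_\Omega,x)$ be the bias. Independence gives
\begin{equation}\label{bv}
\E L_2^2(P_\Omega)=\|b\|_2^2+\frac1{N^2}\sum_{i=1}^N\int_Uq_i(x)(1-q_i(x))\,dx.
\end{equation}
For equivolume partitions $b=0$, and this is the formula of \cite{KP2}.

\subsection{Nested slab partition models}\label{model}
We build the partitions in three steps. Write $k=k_d$.

\textbf{Step one: many corners from few affine functions.} A \emph{corner} of a convex function $f$ on $\R^e$ is a point where the subdifferential $\partial f$ has nonempty interior. We claim the following.

\emph{If $e\le2^h-1$, $m\ge1$ and $\eta>0$, then some maximum of at most $(m+1)^h$ affine functions on $\R^e$ has a corner within $\eta$ of every point of $\{1,\dots,m\}^e$.}

For $e=0$ take $f=0$ and regard the only point as a corner. Otherwise write $e=1+e_0+e_1$ with $e_0,e_1\le2^{h-1}-1$. By induction take functions $f_0,f_1$ on $\R^{e_0},\R^{e_1}$, and put
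$$f(t,y_0,y_1)=\max_{0\le i\le m}\Big(it-\frac{i(i+1)}2+\sigma f_{i\bmod2}(y_{i\bmod2})\Big).$$
This is a maximum of at most $(m+1)^h$ affine functions. Let $y_0,y_1$ be corners of $f_0,f_1$ and let $1\le i\le m$. For small $\sigma>0$ there is a $t$ within $\eta$ of $i$ at which the terms $i-1$ and $i$ are both maximal. Let $i_0$ be the even one and $i_1$ the odd one of these two indices. Then $\partial f(t,y_0,y_1)$ contains
$$\{i_0\}\times\sigma\partial f_0(y_0)\times\{0\}\quad\text{and}\quad\{i_1\}\times\{0\}\times\sigma\partial f_1(y_1).$$
The convex hull of these sets has dimension $e$, which proves the claim.

Geometrically, we cut space into slabs, subdivide the even slabs using half of the remaining coordinates, and subdivide the odd slabs using the other half. This iterates the familiar mechanism by which points on two skew lines have a Voronoi diagram of quadratic size; see \cite{Eri} for background.

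\textbf{Step two: corners with low discrepancy.} Fix a lattice $\Gamma\subset\R^d$ of determinant $1$ with $\inf_{\gamma\in\Gamma\setminus\{0\}}|\gamma_1\cdots\gamma_d|>0$. Such lattices come from totally real number fields. Skriganov \cite{Skr} proved that every box $R$ contains $\lambda(R)+O(\log^{d-1}(2+\lambda(R)))$ points of $\Gamma$.

Let $n\ge2$ be real. In suitable affine coordinates, $n^{-1}\Gamma\cap(0,1)^d$ is a subset of $\{1,\dots,m\}^d$ with $m\lesssim n$. By Step one, some maximum $f$ of $O(n^k)$ affine functions has a corner as close as we wish to each of these points. Displacements smaller than $n^{-d}$ do not affect Skriganov's estimate. Hence $f$ has a set $\X\subset(0,1)^d$ of corners with
\begin{equation}\label{disc}
\big|\#(\X\cap R)-n^d\lambda(R)\big|\lesssim(\log n)^{d-1}\quad\text{for all boxes }R\subset U.
\end{equation}

\textbf{Step three: small cells at the corners.} For $p\in\X$ choose $g_p$ in the interior of $\partial f(p)$. For some $\varrho>0$,
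$$f(x)\ge f(p)+\langle g_p,x-p\rangle+\varrho|x-p|\quad\text{for all }x.$$
Add the functions $f(p)+\langle g_p,x-p\rangle+\sigma'$ to those defining $f$, with $\sigma'>0$ small. The function added for $p$ exceeds $f$ at $p$, and it is smaller than $f$ at distance more than $\sigma'/\varrho$ from $p$. The full-dimensional regions of linearity of the new maximum therefore form a convex partition of $U$. It consists of one cell $C_p\ni p$ of diameter at most $n^{-d}$ for each $p\in\X$, and of
$$M\lesssim n^k$$
other cells, which we call \emph{slab cells}.

Finally, given integers $w_p\ge1$, cut $C_p$ by parallel hyperplanes into $w_p$ cells. We call the result a \textbf{nested slab partition}. It has $M+\sum_pw_p$ cells, and its slab cells do not depend on the $w_p$.

Let $P'$ be the part of the sample that comes from the sets $C_p$. Applying \eqref{disc} to the points within $n^{-d}$ of the boundary of a box $R\subset U$ gives
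\begin{equation}\label{snap}
\Big|\#(P'\cap R)-\sum_{p\in\X\cap R}w_p\Big|\lesssim(\log n)^{d-1}\max_pw_p.
\end{equation}

\subsection{Quoted results}
Vectors in $\R^j$ are in \emph{general position} if any $j$ of them are linearly independent. The lower bound uses four known facts.

\textbf{(F1)} (Forster \cite{For}.) If $m\ge j$ vectors $a_i\in\R^j$ are in general position, there is an invertible linear map $T$ such that the vectors $u_i=Ta_i/\|Ta_i\|_2$ satisfy $\sum_iu_iu_i^{\top}=(m/j)I$.

\textbf{(F2)} (Rado--Horn \cite{Horn}.) A finite family of vectors can be partitioned into $t$ linearly independent subfamilies if $\#Y\le t\rk Y$ for every subfamily $Y$.

\textbf{(F3)} (Rado--Perfect \cite{Per}.) Let $(F_a)_{a\in B}$ be a finite family of subsets of a finite matroid. Suppose that $\rk\big(\bigcup_{a\in Y}F_a\big)+\#(B\setminus Y)\ge s$ for all $Y\subset B$. Then some $s$ members of the family have distinct representatives that form an independent set.

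\textbf{(F4)} Let $H$ denote Shannon entropy and $I(X;Y)=H(X)+H(Y)-H(X,Y)$. If a set has probability $1$ under the law of $(X,Y)$ and probability $p$ under the product of the marginal laws, then $I(X;Y)\ge\log(1/p)$. This follows from Jensen's inequality.

\section{Expected $L_2$-discrepancy under convex partitions}\label{results}

\subsection{Upper and lower bounds}
Recall $k_d$ and $\kappa_d$ from \eqref{kk}.

\begin{thm}\label{upper}
Let $d\ge5$ and $N\ge2$. There is a convex partition $\Omega$ of $[0,1]^d$ into $N$ cells, not required to have equal volumes, with
$$\E L_2^2(P_\Omega)\lesssim N^{-\frac{4d}{2d+k_d}}(\log N)^{6d}.$$
\end{thm}

\begin{thm}\label{lower}
Let $d\ge2$ and $N\ge1$. Every convex partition $\Omega$ of $[0,1]^d$ into $N$ cells satisfies
$$\E L_2^2(P_\Omega)\gtrsim N^{-\frac{4d}{2d+\kappa_d}}.$$
\end{thm}

The two theorems immediately give the order announced in the title.

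\begin{cor}\label{order}
Write the infimum of $\E L_2^2(P_\Omega)$ over all convex partitions of $[0,1]^d$ into $N$ cells as $N^{-2+\beta_d(N)}$. As $d\to\infty$,
$$(1-o(1))\frac{\log_7d}{d}\le\liminf_{N\to\infty}\beta_d(N)\le\limsup_{N\to\infty}\beta_d(N)\le(1+o(1))\frac{\log_2d}{d}.$$
\end{cor}

\begin{rem}
Unequal volumes are essential in Theorem \ref{upper}. In an equivolume convex partition at least $2^{-d}N$ cells meet $[0,1/2]^d$, and each has diameter at least $N^{-1/d}$. So \eqref{var} below gives $\E L_2^2\gtrsim N^{-1-1/d}$. The samples in Theorem \ref{upper} are biased, and their bias is included in the bound. Since all constants depend on $d$, no claim is made for $N$ small in terms of $d$.
\end{rem}

For the star discrepancy the corresponding best exponent is $1-\Theta((\log d)/d)$.

\begin{cor}\label{star}
Let $d\ge5$ and $N\ge2$. With the infimum taken over all convex partitions of $[0,1]^d$ into $N$ cells,
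$$N^{-\frac{2d}{2d+\kappa_d}}\lesssim\inf_\Omega\E D^*(P_\Omega)\lesssim N^{-\frac{d}{d+k_d}}(\log N)^{d-1}.$$
\end{cor}

\subsection{Polytopes with many separated vertices}
The next theorem is the main ingredient of Theorem \ref{lower}.

\begin{thm}\label{poly}
Let $n\ge1$ and $c\ge0$ be real, and let $\Pi\subset[0,1]^d$ be a $d$-dimensional convex polytope with $M$ facets. If $\Pi$ has at least $n^{d-c}$ vertices at pairwise distance at least $1/n$, then
$$M\gtrsim n^{\log_7\frac{d}{c+2}-1}.$$
\end{thm}

\begin{rem}
The base $7$ cannot be replaced by a number in $(1,2)$. Let $d=c2^h$ with $c,h$ positive integers. Truncate and rescale the epigraph of the function in Step one with $e=2^h-1$, and take the product of $c$ copies. This polytope has $O(m^{\log_2(d/c)})$ facets and $m^{d-c}$ vertices at pairwise distance $\gtrsim1/m$. In comparison, the bound $O(M^{\lfloor d/2\rfloor})$ on the number of all vertices \cite{McM} forces at most $M\gtrsim n^2$ when $c\ge1$.
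\end{rem}

\subsection{Some examples}
We list exponents $\alpha$ in $\E L_2^2\approx N^{-\alpha}$, ignoring logarithms.

\textbf{Example 1.} For $d=7$, jittered sampling has $\alpha=8/7$. Nested slab partitions reach $28/17\approx1.65$, and no convex partitions exceed $28/15\approx1.87$.

\textbf{Example 2.} For $d=127$, jittered sampling has $\alpha\approx1.008$. Nested slab partitions reach $508/261\approx1.946$, and no convex partitions exceed $508/255\approx1.992$.

In both examples $\kappa_d=1$. The logarithmic term in $\kappa_d$ takes over only for $d$ beyond about $2000$.

\section{Proofs}\label{proofs}

We begin with two lemmas. The first selects a vector that is computed from one group of vectors and lies in the cone of a disjoint group. Points computed from some members of a configuration are used to pierce simplices in the classical selection theorems \cite{Bar,ABFK}, and Forster's theorem is applied to Tverberg-type problems in \cite{FD}. Here we need an interior point, obtained from a number of vectors that is linear in the dimension.

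Let $b_1,\dots,b_j,a_1,\dots,a_{j-1}\in\R^j$ be in general position. Write $a(i)$ for the $i$th coordinate of $a$ in the basis $b_1,\dots,b_j$, so that $a_r(i)\ne0$. A \emph{rule} consists of a vector $\theta\in\mathbb Z^j$ and a spanning tree on $\{1,\dots,j\}$ with edges numbered $1,\dots,j-1$. Its \emph{output} is
\begin{equation}\label{rule}
z=\sum_{i=1}^j\theta_is_ib_i,\quad\text{where }s_1=1\text{ and }\frac{s_i}{s_l}=\frac{a_r(i)}{a_r(l)}\text{ if edge $r$ is }\{i,l\}.
\end{equation}
By Cramer's rule, $z$ is a rational function of the input vectors, and its denominator is a product of $j\times j$ determinants of these vectors.

\begin{lma}\label{select}
For each $j\ge1$ there is a finite set of rules with the following property. Any $3j$ vectors in general position in $\R^j$ can be ordered so that the output of one of these rules on the first $2j-1$ vectors is a combination of the last $j$ vectors with strictly positive coefficients.
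\end{lma}

The second lemma connects small cells with vertices. Let $\Omega$ be a convex partition and $Q=[0,1/2]^d$. Divide the cells meeting $Q$ into two classes, called \emph{large} and \emph{small}, and let $M$ be the number of large cells. For a large cell $K$ put
$$K^*=U\cap\bigcap_{K'\text{ large},\ K'\ne K}H_{K,K'}.$$
This polytope contains $K$ and has at most $M+2d$ facets.

\begin{lma}\label{cluster}
Let $C$ be a connected component of the union of the small cells, and suppose that $C$ lies in the interior of $Q$. Then, for some large cell $K$, the set $C$ contains a vertex of $K$ and a vertex of $K^*$.
\end{lma}

\subsection{Proof of Lemma \ref{select}}
Suppose the lemma is false. Then for every $t\in\mathbb N$ there is a configuration for which no ordering and no rule with $|\theta|\le t$ works. We let $t\to\infty$, pass to subsequences freely, and omit $t$ from the notation.

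\textbf{Three bases.} Failure is preserved by invertible linear maps. It is also preserved when individual vectors are multiplied by positive numbers, since this multiplies the output \eqref{rule} by a positive number. By (F1) we may assume that the vectors have Euclidean length $1$, satisfy $\sum aa^\top=3I$, and converge.

Taking the trace on a subspace of dimension $r$ shows that it contains at most $3r$ of the limit vectors. By (F2) the configuration splits into three parts $B_0,B_1,B_2$ whose limits are bases.

Use $B_0=(b_1,\dots,b_j)$ for coordinates, and put $B=B_1\cup B_2$. The coordinates $a(i)$ of the vectors $a\in B$ are nonzero and convergent. The coordinate determinants of $B_1$ and $B_2$ have nonzero limits. Hence there is a map $\pi:B\to\{1,\dots,j\}$, bijective on each of $B_1$ and $B_2$, with $\lim a(\pi a)\ne0$. Choose $R$, independent of $t$, with $|a(l)/a(\pi a)|\le R$ for all $a\in B$ and all $l$.

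\textbf{Rescaling the coordinates.} For $i\ne l$ give the directed edge $(i,l)$ the weight
$$\omega(i,l)=\frac1R\max_{a:\,\pi a=i}\Big|\frac{a(l)}{a(i)}\Big|\in(0,1].$$
Let $\rho_i>0$ be the largest product of weights along a walk from $i$ to $1$, with $\rho_1=1$. The maximum exists because deleting a cycle does not decrease the product. We have $\rho_i\ge\omega(i,l)\rho_l$, with equality on every edge of an optimal walk. Define
$$\tilde a(l)=\frac{\rho_l\,a(l)}{\rho_{\pi a}\,|a(\pi a)|},\qquad a\in B.$$
Then $|\tilde a(l)|\le R$, so we may assume that $\tilde a\to\hat a$. The limits have three properties.

\begin{enumerate}
\item[(i)] $\pi a\in\supp\hat a$, since $|\tilde a(\pi a)|=1$.
\item[(ii)] Both $(\hat a)_{a\in B_1}$ and $(\hat a)_{a\in B_2}$ are bases. Indeed, the factors $\rho$ cancel in each determinant, because $\pi$ is bijective on $B_1$ and on $B_2$.
\item[(iii)] For each nonempty $J\subset\{2,\dots,j\}$, some $a\in B$ has $\pi a\in J$ and $\supp\hat a\not\subset J$. Indeed, an optimal walk from a point of $J$ to $1$ has an edge leaving $J$. So the maximum of $|\tilde a(l)|$ over $\pi a\in J$ and $l\notin J$ equals $R$ for every $t$.
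\end{enumerate}

\textbf{A basis and a disjoint tree.} Consider the direct sum of the linear matroid of $(\hat a)_{a\in B}$ and the cycle matroid of the complete graph on $\{1,\dots,j\}$. Its rank is $j+(j-1)$. Let $F_a$ consist of $\hat a$ and all edges with both ends in $\supp\hat a$. We verify the condition in (F3) with $s=2j-1$.

Fix $Y\subset B$. Let $J_1\ni1,J_2,\dots,J_p$ be the components of the graph on $\{1,\dots,j\}$ formed by the edges in $\bigcup_{a\in Y}F_a$. By (i), the vectors $\hat a$ with $a\in Y$ and $\pi a\in J_r$ are supported in $J_r$. Write their rank as $\#J_r-\delta_r$, with $\delta_r\ge0$. Then
$$\rk\bigcup_{a\in Y}F_a=\Big(j-\sum_r\delta_r\Big)+(j-p).$$
Let $m_r$ be the number of $a\in B\setminus Y$ with $\pi a\in J_r$. Each of $B_1,B_2$ has exactly $\#J_r$ elements with $\pi a\in J_r$, and by (ii) at most $\#J_r-\delta_r$ of them lie in $Y$. So $m_r\ge2\delta_r$. By (iii), $m_r\ge1$ for $r\ge2$, and therefore $m_r\ge\delta_r+1$ for $r\ge2$. Summing gives $\#(B\setminus Y)\ge\sum_r\delta_r+p-1$, which is the required condition.

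By (F3) there are a set $W\subset B$ for which $(\hat a)_{a\in W}$ is a basis, and distinct $a_1,\dots,a_{j-1}\in B\setminus W$, each with an edge inside $\supp\hat a_r$, such that these edges form a spanning tree.

\textbf{The rule.} Define $s_i$ by \eqref{rule} for this tree. If edge $r$ is $\{i,l\}$, then
$$\frac{\rho_is_i}{\rho_ls_l}=\frac{\tilde a_r(i)}{\tilde a_r(l)}$$
has a finite nonzero limit. Since $\rho_1s_1=1$, each $\rho_is_i$ has a finite limit $\tau_i\ne0$. Choose $\theta\in\mathbb Z^j$ such that $(\theta_i\tau_i)_i$ lies in the open cone spanned by $(\hat a)_{a\in W}$.

Now multiply the $i$th coordinate of every vector by $\rho_i$. The output $z$ becomes $(\theta_i\rho_is_i)_i$, and each $a\in W$ becomes a positive multiple of $\tilde a$. Hence $z$ lies in the open cone spanned by $W$ for all large $t$. Once $t\ge|\theta|$, this is a contradiction. \qed

\subsection{Proof of Lemma \ref{cluster}}
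Choose a linear functional $\varphi$ that takes distinct values at distinct vertices of cells, and let $y$ maximize $\varphi$ on $C$. We first show that $y$ is a vertex of a large cell.

Let $T_K$ be the tangent cone at $y$ of a cell $K\ni y$, with its apex moved to $0$. Let $T$ be the union of these cones over the small cells containing $y$. Then $\varphi\le0$ on $T$, and almost everywhere
\begin{equation}\label{cones}
\mathbf 1_T=1-\sum_{K\ni y,\ K\text{ large}}\mathbf 1_{T_K}.
\end{equation}
Suppose that $y$ is a vertex of none of the large cells. For each large $K\ni y$, let $u_K$ be a difference of two vertices of the smallest face of $K$ containing $y$, signed so that $\varphi(u_K)>0$. Then $T_K+u_K=T_K$. Also take any $u_0$ with $\varphi(u_0)>0$.

Apply to \eqref{cones} the product of the commuting difference operators $g\mapsto g(\cdot+u)-g$, for $u=u_0$ and for all the $u_K$. The right side becomes $0$. The left side becomes $\pm1$ at every $x\in T$ close enough to $0$, since all the shifted points have $\varphi>0$. These $x$ form a set of positive measure, a contradiction. So $y$ is a vertex of a large cell $K$.

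Take an open set $O$ with $C\subset O\subset Q$ that meets no small cell outside $C$. We claim that
\begin{equation}\label{excess}
(K^*\setminus K)\cap O\subset C.
\end{equation}
An interior point of $K^*$ that lies in $O\setminus K$ belongs to no large cell, so it belongs to $C$. Such points are dense in the left side of \eqref{excess}, and $C$ is closed. This proves the claim.

If $K^*\cap O=K\cap O$, then $y$ is a vertex of $K^*$ and we are done. Otherwise take $x\in(K^*\setminus K)\cap O$ and a linear functional $\psi$ with $\psi(x)>\max_K\psi$. The set $Z=K^*\cap\{\psi>\max_K\psi\}$ is convex and contains a vertex of $K^*$. By \eqref{excess}, $Z\cap O=Z\cap C$. This set is nonempty, open in $Z$ and closed in $Z$. Hence $Z\subset C$. \qed

\subsection{Proof of Theorem \ref{poly}}
Let $V$ be the given set of vertices. For each $v\in V$ choose linearly independent outer unit normals $A_1(v),\dots,A_d(v)$ of facets through $v$. For $Y\subset\{1,\dots,d\}$ write $A_Y=(A_i)_{i\in Y}$. We shall show that, for a random vertex, every large group of these normals splits into two parts that share much information.

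\textbf{Types.} Let $1\le j\le d/3$, and write $x=(x',x'')\in\R^j\times\R^{d-j}$. For a real $(d-j)\times j$ matrix $G$ and $a\in\R^d$, put $a^G=a'+G^\top a''\in\R^j$. Thus
$$\langle a,(y,Gy)\rangle=\langle a^G,y\rangle,\qquad y\in\R^j.$$
Fix $3j$ linearly independent vectors $a\in\R^d$. The determinant of any $j$ of the vectors $a^G$ is a nonzero polynomial in $G$, because the graphs of the matrices $G$ are dense among the $j$-dimensional subspaces.

For each ordering of the $a^G$ and each rule from Lemma \ref{select}, expand the output in terms of the last $j$ vectors. Each coefficient is a polynomial in $G$ of bounded degree, divided by a product of the determinants just mentioned. Let $F$ be the product of all these determinants and of all the numerators that are not identically zero. Then $F\not\equiv0$ and $\deg F\lesssim1$.

Normalize $F$ so that $\max|F|=1$ on the cube of matrices with entries in $[0,1]$. By equivalence of norms in finite dimension, $|\nabla F|\lesssim1$ there. So if this cube is cut into closed subcubes of a sufficiently small side $\zeta=\zeta(d)$, then $F$ has no zero on one of them, say $\mathcal G$.

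Apply Lemma \ref{select} at the center of $\mathcal G$. No sign changes on $\mathcal G$, so the same ordering and the same rule work for \emph{all} $G\in\mathcal G$. Call the triple consisting of $\mathcal G$, the ordering and the rule the \emph{type} of the $3j$ vectors. There are $O(1)$ possible types.

By passing to a subset of $V$, we may assume that the type of $A_Y(v)$ is independent of $v$ for every nonempty $Y$ whose size is divisible by $3$. We still have $\#V\gtrsim n^{d-c}$. From now on $v$ is uniform on $V$, so the $A_i$ are random variables.

\textbf{Mutual information.} Let $\#Y=m\ge3$ and $j=\lfloor m/3\rfloor$. We claim that $Y$ has a partition into sets $S$ and $W$ with $\#W=j$ and
\begin{equation}\label{info}
I(A_S;A_W)\ge(j-c)\log n-O(1).
\end{equation}
Use the type belonging to the first $3j$ indices of $Y$. Let $W$ consist of the last $j$ indices in its ordering, and put $S=Y\setminus W$. For $G\in\mathcal G$ let $z_G(v)$ be the output of its rule. This vector depends on $v$ only through $A_S(v)$.

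Call $(v,w)\in V^2$ \emph{compatible} if, for every $G\in\mathcal G$, the vector $z_G(v)$ has strictly positive coefficients in the basis $(A_i(w)^G)_{i\in W}$. This is a condition on the pair $(A_S(v),A_W(w))$, and $(v,v)$ is always compatible.

Fix $v$. Let $w_1\ne w_2$ both be compatible with $v$, and put $u=w_2-w_1$. Suppose that $u''=Gu'$ for some $G\in\mathcal G$. Then $u'\ne0$. Since $w_1,w_2\in\Pi$,
$$\langle A_i(w_1)^G,u'\rangle\le0\le\langle A_i(w_2)^G,u'\rangle\qquad(i\in W).$$
At least one inequality on the left is strict, because the vectors form a basis. The left inequalities give $\langle z_G(v),u'\rangle<0$, and the right ones give $\langle z_G(v),u'\rangle\ge0$. So no such $G$ exists.

Let $G_0$ be the center of $\mathcal G$. It follows that $|u''-G_0u'|>\zeta|u'|/2$. Otherwise we could obtain such a $G$ by changing the column of $G_0$ that corresponds to the largest entry of $u'$ in absolute value. Consequently
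$$|u''-G_0u'|\gtrsim|u|\ge1/n.$$
The map $x\mapsto x''-G_0x'$ thus sends the vertices compatible with $v$ to points at pairwise distance $\gtrsim1/n$ in a bounded subset of $\R^{d-j}$. There are $O(n^{d-j})$ of them. Two independent uniform vertices are therefore compatible with probability $O(n^{c-j})$, and (F4) gives \eqref{info}.

\textbf{Summation over all group sizes.} Put $\gamma=\lceil c\rceil+1\le c+2$. If $\gamma>d$, the theorem is trivial. Otherwise define
$$T(Y)=\sum_{i\in Y}H(A_i)-H(A_Y)\ge0,\qquad g(m)=m\log_7\frac m\gamma-m+\gamma.$$
We show by induction on $m=\#Y\ge\gamma$ that
\begin{equation}\label{total}
T(Y)\ge g(m)\log n-O(1).
\end{equation}
The function $g$ is convex, $g(\gamma)=0$, and $g(3\gamma)=\gamma(\log_727-2)<0$. So \eqref{total} holds for $\gamma\le m<3\gamma$.

For $m\ge3\gamma$, both parts in \eqref{info} have size at least $\gamma$, and
$$T(Y)=T(S)+T(W)+I(A_S;A_W).$$
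The binary entropy function increases on $[0,1/3]$, so
\begin{align*}
g(m)-g(j)-g(m-j)&=j\log_7\frac mj+(m-j)\log_7\frac m{m-j}-\gamma\\
&\le\frac m3\log_7\frac{27}4-\gamma\le j+1-\gamma\le j-c.
\end{align*}
Together with \eqref{info}, this completes the induction.

Each $A_i$ takes at most $M$ values. Hence
$$d\log M\ge T(\{1,\dots,d\})\ge d\Big(\log_7\frac d\gamma-1\Big)\log n-O(1),$$
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{upper}}
We may assume that $N$ is large. Write $k=k_d$, and note that $3k\le2d$ for $d\ge5$. Put
$$s=N^{k/(2d+k)},\qquad q=\lceil s(\log N)^{2d}\rceil,\qquad n=(N/q)^{1/d},\qquad\ell=(\log N)^{d-1}.$$
Then
\begin{equation}\label{sizes}
N=qn^d,\qquad n^{2k-d}\le n^{k/2}\le s,\qquad q\ell=o(n^d).
\end{equation}
Use the model of Section \ref{model} with this $n$. Let $\nu$ be the sum of the uniform probability densities on its $M\lesssim n^k$ slab cells. We take each $w_p$ close to $q$, with a correction that cancels the contribution of $\nu$. The correction is a hyperbolic cross approximation in the manner of Smolyak \cite{Smo}.

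For $\alpha\in\mathbb N_0^d$, let $E_\alpha=\bigotimes_iE_{\alpha_i}$ average a function over the dyadic boxes with sides $2^{-\alpha_i}$. Put $D_\alpha=\bigotimes_i(E_{\alpha_i}-E_{\alpha_i-1})$, with $E_{-1}=0$, and $|\alpha|_1=\sum_i\alpha_i$. Choose an integer $r$ with $n^k\le2^r<2n^k$, and let
$$u=\sum_{|\alpha|_1\le r}D_\alpha\nu,\qquad u_p=n^{-d}u(p)\quad(p\in\X).$$
Note that $\int_Uu=M$.

First we compare $\nu$ with $u$. Fix $y$. The function $x\mapsto(D_\alpha\mathbf 1_{[0,x)})(y)$ is bounded by $1$ in absolute value. It vanishes unless, for every $i$ with $\alpha_i\ge1$, the coordinate $x_i$ lies in the dyadic interval of length $2^{1-\alpha_i}$ containing $y_i$. Its $L_2$-norm is therefore $O(2^{-|\alpha|_1/2})$. The $D_\alpha$ are orthogonal projections that sum to the identity, so Minkowski's inequality gives
\begin{equation}\label{tail}
\Big\|\int_{[0,x)}(\nu-u)\Big\|_{L_2(dx)}\lesssim M\sum_{|\alpha|_1>r}2^{-|\alpha|_1/2}\lesssim n^{k/2}r^{d-1}\lesssim q.
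\end{equation}

Next we compare $u$ with the numbers $u_p$. The function $u$ is a signed sum of $O(r^d)$ functions $E_\beta\nu$ with $|\beta|_1\le r$. Each of these has integral $M$ and is a nonnegative combination of indicators of boxes, with coefficient sum $2^{|\beta|_1}M\lesssim n^{2k}$. By \eqref{disc} and \eqref{sizes}, for every box $R\subset U$,
$$\Big|n^{-d}\sum_{p\in\X\cap R}E_\beta\nu(p)-\int_RE_\beta\nu\Big|\lesssim n^{2k-d}\ell\le s\ell.$$
It follows that
\begin{equation}\label{up}
\Big|\sum_{p\in\X\cap R}u_p-\int_Ru\Big|\lesssim q,\qquad\sum_p|u_p|\lesssim r^d(M+s\ell)\lesssim q^2,\qquad|u_p|\lesssim r^ds=o(q).
\end{equation}

Round the $u_p$ independently to adjacent integers $m_p$ with mean $u_p$. The variance of $m_p$ is at most $|u_p|$. So we can fix an outcome with
\begin{equation}\label{round}
\Big\|\sum_{p\in\X\cap[0,x)}(m_p-u_p)\Big\|_{L_2(dx)}^2+\Big|\sum_p(m_p-u_p)\Big|^2\lesssim q^2.
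\end{equation}
By \eqref{disc}, \eqref{up} and \eqref{round},
$$\sum_p(q-m_p)=N-M+O(q\ell).$$
Since $q\ell=o(\#\X)$, we can change $O(q\ell)$ of the integers $q-m_p$ by $\pm1$ to obtain $w_p$ with $\sum_pw_p=N-M$. For large $N$ we have $1\le w_p\le2q$. This defines a nested slab partition $\Omega$ with exactly $N$ cells.

Let $\xi(x)$ be the number of sample points from slab cells in $[0,x)$, minus its mean. Then $\E\xi(x)^2\le M\lesssim q^2$. By \eqref{disc} and \eqref{snap},
$$-N\Delta(P_\Omega,x)=\xi(x)+\Big(\int_{[0,x)}\nu-\sum_{p\in\X\cap[0,x)}m_p\Big)+O(q\ell).$$
The term in parentheses has $L_2$-norm $O(q)$ by \eqref{tail}, \eqref{up} and \eqref{round}. Hence
$$\E L_2^2(P_\Omega)\lesssim\frac{q^2\ell^2}{N^2}\lesssim N^{-\frac{4d}{2d+k}}(\log N)^{6d},$$
as required. \qed

\subsection{Proof of Theorem \ref{lower}}
Put $\varepsilon^2=\E L_2^2(P_\Omega)$ and $\kappa=\kappa_d$, so that $\kappa\le d-1$. Let $L$ be the sum of the diameters of the cells meeting $Q=[0,1/2]^d$.

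\textbf{The variance controls the diameters.} We first show that
\begin{equation}\label{var}
L\lesssim N^2\varepsilon^2.
\end{equation}
Let $\Omega_i$ meet $Q$, and let $X,X'$ be independent uniform points in $\Omega_i$. With $\mathbf1=(1,\dots,1)$,
$$\int_Uq_i(1-q_i)=\tfrac12\,\E\lambda\big([X,\mathbf1]\,\triangle\,[X',\mathbf1]\big).$$
If $X,X'\in[0,3/4]^d$, the symmetric difference has volume at least $4^{1-d}|X-X'|$.

Shrink $\Omega_i$ by the factor $1/2$ about a point of $\Omega_i\cap Q$. The image lies in $\Omega_i\cap[0,3/4]^d$. Shrink this image by the factor $1/4$ about each end of one of its diameters. We obtain two subsets, each of relative volume $8^{-d}$ in $\Omega_i$, at distance at least $\frac14\diam\Omega_i$ from each other. Hence $\int_Uq_i(1-q_i)\gtrsim\diam\Omega_i$, and \eqref{bv} gives \eqref{var}.

\textbf{The bias forces many groups of small cells.} Let $A$ be a large constant and $\eta$ a small constant, both depending only on $d$. Define $\delta$ by $\delta^d=A\varepsilon$, and put $n=1/\delta$. If $\delta>1/16$, then $\varepsilon\gtrsim1$ and there is nothing to prove. So let $\delta\le1/16$. We claim that
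\begin{equation}\label{goal}
L\gtrsim\min\{n^\kappa,N/n\}.
\end{equation}
In proving this we may assume that $L\le\eta\min\{n^{d-1},N/n\}$.

Call a cell meeting $Q$ large if its diameter exceeds $\delta$, and small otherwise. The number of large cells satisfies $M\le nL\le\eta N$. For $x\in[1/8,1/4]^d$ put
$$R_x=x+[0,\delta)^d,\qquad R_x^+=x+[-\delta,2\delta]^d.$$
Both boxes lie in the interior of $Q$. We discard three sets of points $x$.

\begin{enumerate}
\item[(a)] Those for which the expected number of sample points in $R_x$ is at most $N\delta^d/2$. The function $\delta^d-\E\#(P_\Omega\cap R_x)/N$ is an alternating sum of $2^d$ translates of $b$, and $\|b\|_2\le\varepsilon$. So these $x$ have measure at most $(2^{d+1}/A)^2$.
\item[(b)] Those for which the large cells contribute at least $N\delta^d/2$ to this expected number. Their contribution has integral at most $M\delta^d$. So these $x$ have measure at most $2\eta$.
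\item[(c)] Those for which the diameters of the small cells meeting $R_x^+$ sum to at least $\delta$. This sum has integral at most $(4\delta)^dL$. So these $x$ have measure at most $4^d\eta$.
\end{enumerate}

For suitable $A$ and $\eta$, the remaining points have measure at least $8^{-d}/2$. Call them \emph{good}.

Let $x$ be good. By (a) and (b), some small cell meets $R_x$. Let $C$ be the component of the union of the small cells that contains it. Any point of $C$ is joined to $R_x$ by a chain of distinct small cells in which consecutive cells intersect. By (c) and induction along the chain, each cell of the chain meets $R_x^+$ and stays within distance $\delta$ of $R_x$. Hence $C\subset R_x^+$.

Lemma \ref{cluster} now shows that every good $x$ is within $2\delta$ of the boundary of a large cell $K$, and within $2\delta$ of a vertex of $K^*$. In particular $M\ge1$.

\textbf{Counting the large cells.} For a convex body $K\subset U$ with $\diam K>\delta$, the $2\delta$-neighborhood of its boundary has volume $O(\delta(\diam K)^{d-1})=O(\delta\diam K)$. These neighborhoods cover the good points, so
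\begin{equation}\label{one}
L\gtrsim n.
\end{equation}

Next, among the vertices of all the polytopes $K^*$, take a maximal subset with pairwise distances at least $\delta$. The balls of radius $3\delta$ about its points cover the good points. So it has at least $c_0n^d$ elements, with $c_0=c_0(d)>0$. At least $c_0n^d/M$ of them are vertices of a single $K^*$.

Put $c=\log_7d$ and $h=\log_7\frac d{c+2}-1\le c$. If $M\le c_0n^c$, Theorem \ref{poly} applies to this $K^*$ and gives $M+2d\gtrsim n^h$. Otherwise $M>c_0n^c\ge c_0n^h$. In both cases
$$L\ge M/n\gtrsim n^{h-1}.$$
Since $\kappa=\max\{1,h-1\}$, this and \eqref{one} prove \eqref{goal}.

Finally, \eqref{var} and \eqref{goal} give $N^2n^{-2d}\gtrsim\min\{n^\kappa,N/n\}$. So $N\gtrsim n^{d+\kappa/2}$ or $N\gtrsim n^{2d-1}$, and the second inequality implies the first. Therefore
$$\varepsilon^2=A^{-2}n^{-2d}\gtrsim N^{-\frac{4d}{2d+\kappa}},$$
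which completes the proof. \qed

\subsection{Proof of Corollary \ref{star}}
For the lower bound, keep the notation $\varepsilon^2=\E L_2^2(P_\Omega)$. Write $\Delta=b+\sum_i\xi_i$, where the $\xi_i$ are independent centered random functions with $\|\xi_i\|_2\le1/N$. Expanding the fourth power gives
$$\E\Big\|\sum_i\xi_i\Big\|_2^4\le3\varepsilon^4+\varepsilon^2N^{-2}.$$
Theorem \ref{lower} implies $\varepsilon\gtrsim1/N$, so $\E L_2^4\lesssim\varepsilon^4$. H\"older's inequality gives $\varepsilon^2\le(\E L_2)^{2/3}(\E L_2^4)^{1/3}$. Hence $\E D^*\ge\E L_2\gtrsim\varepsilon$, and Theorem \ref{lower} applies.

For the upper bound, let $N$ be large, $k=k_d$ and $\ell=(\log N)^{d-1}$. Use the model of Section \ref{model} with $q=\lceil N^{k/(d+k)}\rceil$ and $n=(N/q)^{1/d}$. Then $M\lesssim q$ and $q\,\#\X=N-M+O(q\ell)$. Also $q\ell=o(\#\X)$, because $k<d$. Start from $w_p=q$ and change $O(q\ell)$ of these numbers by $\pm1$ to obtain exactly $N$ cells. By \eqref{disc} and \eqref{snap}, every outcome of the sample satisfies
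$$D^*(P_\Omega)\lesssim q\ell/N\lesssim N^{-\frac d{d+k}}(\log N)^{d-1}.$$
This proves the corollary. \qed

\section{Conclusion}\label{conclusion}

For convex strata of arbitrary volumes, the best expected squared $L_2$-discrepancy is $N^{-2+\Theta((\log d)/d)}$ when $d\ge5$ is fixed and $N$ is large. Nested slab partitions give the upper bound. The lower bound holds for every convex partition and comes from an entropy estimate for the facets through a random vertex of a polytope.

The constant in the exponent remains open. If the base $7$ in Theorem \ref{poly} could be lowered to $2$, the proof of Theorem \ref{lower} would show that the two sides of Corollary \ref{order} agree asymptotically.

\end{document}
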